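# Continuous reachability of the Dubins vehicle: the exact delay and its dependence on dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extra travel a Dubins vehicle with free final heading needs when its path must depend continuously on the target. For a planar vehicle with turning radius $r$ and top speed $v_m$, and for every $t\ge 2\pi r/v_m$, the points reachable by time $t$ are the endpoints of one continuous family of trajectories of duration $T$ if and only if $T\ge t+2\pi r/v_m$. In $\mathbb R^n$, planners that serve all initial headings and targets with $j$ continuous rules are considered. The infimum of their worst-case excess length is shown to be $2\pi r\max(\kappa-j,0)$. Here $\kappa$ is the topological complexity of the sphere of headings, which is $2$ for even $n$ and $3$ for odd $n$. A single rule thus costs one turning circle in the plane and two in space. A lower bound follows on the time lost by continuous pursuit policies in the game of two cars with a superior pursuer.

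**Index Terms:** Dubins vehicle, reachable set, continuous subset, topological complexity, game of two cars

## I. Introduction

A Dubins vehicle moves forward with bounded speed along curves of bounded curvature. In the game of two cars [2], one such vehicle tries to capture another in minimum time. Chaudhari and Chakraborty [1] observed that a pursuer must answer small changes of the evader's path by small changes of its own. They therefore introduced *continuous subsets* of the reachable set, along whose curves trajectories can be assigned continuously. They exhibited several such subsets and argued that the union of the left and right reachable sets is not one. In this paper we ask how much additional time makes the *whole* reachable set continuous.

Shortest paths to a point and the reachable sets were described in [3], [4]. The excess of a shortest bounded-curvature path over Euclidean distance was determined in [5]. Deformations of such paths were first studied by Dubins [6]. The components of the path spaces were classified in [7], [9], and the shortest path in each component was found in [8]. These works fix the endpoints, whereas here the endpoint sweeps a region and the entire family must remain short.

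Continuous selection of paths has also been studied through Farber's topological complexity [10], the least number of continuous rules in a motion planner. Length enters in [11], which counts the rules needed to be optimal on average, and in [12], which counts the rules needed to be exactly optimal in a metric space. Neither gives the worst-case length lost when fewer rules are allowed. To our knowledge, this trade-off has not been determined for the Dubins vehicle.

Our lower bounds show that continuity forces some path to point directly away from its destination, once or twice, in mid-course. Each such event costs a full turning circle. For the matching constructions, a stretched circle serves as a reverse gear. The cohomological step is Farber's. Stretching a path between parallel tangents and inserting loops are familiar deformations [7], [9]; the new issue is to perform them within a sharp length budget. The contributions are the following.

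1. We find the exact delay after which the planar reachable set is continuously reachable, for every horizon $t\ge2\pi r/v_m$. This is the range of horizons used in [1].
2. We find the exact trade-off between the number of continuous rules and the worst-case excess length in every dimension.
3. We bound from below the worst-case capture time lost by any continuous pursuit policy against a distant, slower and less agile evader.

Sections II and III contain the problem and the preliminaries. Section IV shows why the obvious rules fail and introduces the basic manoeuvre. The main results are stated in Section V and proved in Sections VI–VIII.

## II. Problem Formulation

Consider a vehicle in $\mathbb R^n$, $n\ge2$, with position $z$ and unit heading $h$, satisfying
$$\dot z=vh,\qquad 0\le v\le v_m,\qquad |\dot h|\le v/r .$$
For $n=2$ this is the model of [1]. The vehicle starts at the origin. We write $c_+=\max(c,0)$.

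**Definition 1.** A *path* consists of a length $L\ge0$ and a $(1/r)$-Lipschitz heading $h:[0,L]\to S^{n-1}$, parametrized by arc length. We extend $h$ as a constant beyond $L$ and use the metric $|L-\tilde L|+\sup|h-\tilde h|$.

A path *serves the query* $(e,z)$ if $h(0)=e$ and $\int_0^Lh=z$. The least length of such a path is $\tau(e,z)$, and the *excess* of the path is $L-\tau(e,z)$. A *rule* on a set of queries is a continuous map assigning to each query a path that serves it.

*Remark 2.* Continuity in time, as used in [1], gives the same notion. If trajectories $(z,h)$ converge uniformly on $[0,T]$, their bounded velocities converge weakly. Hence the travelled distances $\int_0^t h\cdot\dot z$ converge uniformly, and the paths converge. Conversely, paths of length $L\le v_mT$ can be driven at speed $L/T$.

**Definition 3.** Fix $e$. The reachable set is $R(t)=\{z:\tau(e,z)\le v_mt\}$. A set $S$ is *continuously reachable in time $T$* if there is a rule on $\{e\}\times S$ with all lengths at most $v_mT$.

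For a curve $S$, this is the notion of a continuum set in [1], with each trajectory ending at its target.

**Main problem statement**

**Problem 4.** In the plane, find the least $T$ for which $R(t)$ is continuously reachable in time $T$.

**Extended problem statement**

We next allow any dimension, a variable initial heading and several rules.

**Definition 5.** Let $E\subseteq S^{n-1}$ be nonempty. A *$j$-rule planner* is a partition of $E\times(\mathbb R^n\setminus\{0\})$ into $j$ locally closed subsets, possibly empty, with a rule on each. Its excess is the supremum of the excesses of its paths. The infimum of this excess over all $j$-rule planners is denoted by $\Delta_j(E)$.

**Problem 6.** Find $\Delta_j(E)$.

## III. Preliminaries

Except in Section V, we choose units with $r=v_m=1$. Concatenation of paths with matching headings is denoted by $*$. Since headings are 1-Lipschitz, concatenation and insertion of straight segments are continuous operations.

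### A. Shortest paths

Write $z=xe+\rho\nu$, where $\rho\ge0$ and $\nu\perp e$ is a unit vector. A $CS$ path turns toward $\nu$ along a unit circle through an angle $\beta\in[0,2\pi)$, and then runs straight for a distance $b$. Its endpoint is given by
$$x=\sin\beta+b\cos\beta,\qquad \rho=1-\cos\beta+b\sin\beta. \tag{1}$$
Let $\mathcal O=\{x^2+(\rho-1)^2<1\}$. Outside $\mathcal O$, equation (1) has a unique solution, with $b^2=x^2+\rho^2-2\rho$. It is continuous on $\{\rho\ge0\}\setminus\mathcal O$ away from the origin. Put $\ell(x,\rho)=\beta+b$.

The half-plane $\rho\ge0$ is the union of the closed sets
$$\Omega=\{\rho\ge2\}\cup\{\rho\le2,\ x\ge\sqrt{\rho(2-\rho)}\},\qquad \Sigma=\{\rho\le2,\ x\le\sqrt{\rho(2-\rho)}\}.$$
Equation (1) is a homeomorphism from $[0,\pi]\times[0,\infty)$ onto $\Omega$. The overlap $\Omega\cap\Sigma$ corresponds to $b=0$ or $\beta=\pi$. Differentiation gives
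$$\partial\ell/\partial\rho=\sin\beta\in[0,1]\quad\text{in the interior of }\Omega. \tag{2}$$
If $\beta<\pi$ and $z\ne0$, then (1) and the identity $1-\cos\theta=\sin\theta\tan(\theta/2)$ give
$$\tan\frac\beta2=\frac{\rho}{x+b},\qquad \ell-x\le\rho\tan\frac\beta2=\frac{\rho^2}{x+b}. \tag{3}$$

**Theorem 7** ([3], [4]). *Let $n=2$. If $(x,\rho)\notin\mathcal O$, the path (1) is shortest. If $(x,\rho)\in\mathcal O$, a shortest path consists of a unit-radius arc turning away from $\nu$ and an oppositely turning unit-radius arc longer than $\pi$. The lengths of these two arcs are continuous on $\mathcal O$.*

**Lemma 8.** *The same planar paths are shortest in $\mathbb R^n$.*

*Proof:* See Appendix. ∎

### B. Progress along a direction

Put $F(\alpha)=\alpha-\sin\alpha$. For any unit vector $u$, a path ending at $z$ satisfies
$$L=z\cdot u+\int_0^L(1-h\cdot u)\,ds. \tag{4}$$

**Lemma 9.** *Let $h(s_0)$ make the angle $\alpha\in[0,\pi]$ with $u$. Any subinterval of $[0,L]$ of length $\alpha$ with endpoint $s_0$ contributes at least $F(\alpha)$ to the integral in (4). In particular, if $h(s_0)=-u$ and $[s_0-\pi,s_0+\pi]\subseteq[0,L]$, this interval contributes at least $2\pi$.*

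*Proof:* The angle at $s$ is at least $\alpha-|s-s_0|$. Integrate. ∎

**Lemma 10.** *Let $D\ge5\pi$, and let $\alpha$ be the angle between $e$ and $u$. The query $(e,Du)$ is served by a path with final heading $u$ and length at most $D+F(\alpha)+4/(D-1)$.*

*Proof:* Turn through $\alpha$ to the heading $u$. The target is now $X=D-\sin\alpha$ ahead and $d=1-\cos\alpha$ to one side. Take the $CS$ path to the relative point $(X/2,d/2)$, and then repeat its headings in reverse order. By (3), the total length is at most $\alpha+X+d^2/X$. ∎

## IV. A Counter Example and the Racetrack Manoeuvre

**Example 11.** In the plane, the shortest path jumps from a left turn to a right turn as the target crosses the rear axis. Always turning left removes this jump. However, the path then gains or loses a full circle as the target crosses the front axis. Neither choice is continuous on a large circle around the vehicle.

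The following manoeuvre removes the need to choose a side for targets in the rear.

**Definition 12.** Let $w\perp e$ be a unit vector and let $a\ge0$. The *racetrack* $B_w(a)$ is the full unit circle that starts with heading $e$ and turns toward $w$, with a straight segment of length $a$ inserted where the heading is $-e$.

It has length $2\pi+a$, displacement $-ae$ and final heading $e$. A target with $(x,\rho)\in\Sigma$ is therefore reached by $B_w(a)$ followed by a turn through $\beta$ toward $\nu$, where
$$\rho=1-\cos\beta,\quad \beta\in[0,\pi],\qquad a=\sin\beta-x. \tag{5}$$

**Lemma 13.** *On $\Sigma$, the quantities in (5) satisfy $a+\beta\le\tau$.*

*Proof:* By Theorem 7 and Lemma 8, either $a=0$ and $\tau=\beta$, or $\tau\ge\pi$. In the second case, (4) and Lemma 9 with $u=-e$ give $\tau\ge\pi-x\ge\beta+\sin\beta-x$. ∎

## V. Main Results

### A. The planar reachable set

**Theorem 14.** *Let $n=2$ and $t\ge2\pi r/v_m$. The following are equivalent:*

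1. *$R(t)$ is continuously reachable in time $T$;*
2. *the external boundary of $R(t)$ is continuously reachable in time $T$;*
3. *$T\ge t+2\pi r/v_m$.*

*Proof:* See Section VI. ∎

This solves Problem 4 for these horizons. The second statement concerns a single closed curve. Hence the answer is unchanged if continuity is required only curve by curve, as in [1].

### B. Several rules and higher dimensions

Put $\kappa(E)=3$ if $n$ is odd and $E=S^{n-1}$, and $\kappa(E)=2$ otherwise. Then $\kappa(S^{n-1})$ is the topological complexity of $S^{n-1}$ in the normalization of [10].

**Theorem 15.** *For every $n\ge2$, every nonempty $E\subseteq S^{n-1}$ and every $j\ge1$,*
$$\Delta_j(E)=2\pi r\,(\kappa(E)-j)_+ .$$
*Moreover, if $j<\kappa(E)$ and $D\ge5\pi r$, every $j$-rule planner has a query with $|z|=D$ whose excess is at least $2\pi r(\kappa(E)-j)-4r^2/(D-r)$.*

*Proof:* See Section VII. ∎

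This solves Problem 6. In three dimensions, one, two and three rules cost $4\pi r$, $2\pi r$ and $0$ respectively. Excluding just one initial heading halves the cost of a single rule.

### C. The game of two cars

Consider a pursuer and an evader in $\mathbb R^n$, with top speeds $v_p>v_e$ and turning radii $r_p\le r_e$. Capture means equality of positions. Let $T^*$ be the infimum of the capture times that the pursuer can guarantee from a given initial state, using the evader's past motion.

Call a pursuit policy *continuous* if the pursuer's trajectory depends continuously on the initial positions and headings and on the evader's trajectory. Trajectories carry the topology of uniform convergence on bounded time intervals.

**Theorem 16.** *Let $\kappa=\kappa(S^{n-1})$ and $D\ge5\pi r_p$. For every continuous policy there is an initial state with separation $D$ from which an evader running straight at full speed is not captured before time*
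$$T^*+\frac{2\pi r_p(\kappa-1)-4r_p^2/(D-r_p)}{v_p-v_e}.$$

*Proof:* See Section VIII. ∎

## VI. Proof of Theorem 14

Take $e=(1,0)$ and write $z=(x,y)$, so that $\rho=|y|$. Write $h=(\cos\theta,\sin\theta)$, where $\theta$ is continuous and real valued with $\theta(0)=0$.

### A. A rule that loses at most one circle

**Proposition 17.** *There is a rule on $\{e\}\times\mathbb R^2$ whose paths have excess at most $2\pi$.*

*Proof:* If $(x,\rho)\in\Sigma$, use the left racetrack and the turn given by (5). The excess is at most $2\pi$ by Lemma 13.

If $(x,\rho)\in\Omega$, take $\beta,b$ from (1). Drive a full left circle, turn through $\beta$ toward the target's side, and run straight for $(1-\beta/\pi)b$. Insert the remaining straight length $\beta b/\pi$ into the initial circle, at the angle $\beta$ if $y\ge0$ and at $2\pi-\beta$ if $y\le0$. The two straight segments have the same heading. Thus the path ends at $z$ and has length $\tau+2\pi$.

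These prescriptions are continuous on the four closed regions determined by $\Omega$, $\Sigma$ and the sign of $y$. They agree on $y=0$, where $\beta=0$. They also agree on $\Omega\cap\Sigma$, where either $a=b=0$, or $\beta=\pi$ and $a=b$. ∎

### B. An obstruction on the external boundary

Let $z(\phi)$ be the endpoint of the left $CS$ path with $\beta=\phi$ and $b=t-\phi$. Then $z'(\phi)=(t-\phi)(-\sin\phi,\cos\phi)$. The ordinate of $z(\phi)$ is positive on $(0,\pi]$. It then decreases from $2$ and vanishes at some $\phi_*\in(\pi,3\pi/2)$. The arc $z([0,\phi_*])$ and its mirror image form the external boundary of $R(t)$ [3], [4]. On this curve $\tau=t$.

At $\phi_*$, equation (1) gives $-x=b=\cot((\phi_*-\pi)/2)>1$. Hence $t<\pi+2/b+b$, and $t\ge2\pi$ forces $b>2$. Since the abscissa increases on $[\pi,\phi_*]$,
$$x\le-2,\quad 0\le y\le2\qquad\text{on } z([\pi,\phi_*]). \tag{6}$$

We examine the heading at distance $\pi$ before the end of a path.

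**Lemma 18.** *Let $0\le\phi\le\pi$. A path to $z(\phi)$ with $\theta(L-\pi)=\phi-\pi$ has $L\ge t+2\pi$.*

*Proof:* Put $s=L-\pi\ge\pi$ and $u=(\cos\phi,\sin\phi)$. Then $h(s)=-u$ and $z(\phi)\cdot u=t-F(\phi)>\sin\phi$.

Suppose $s<\phi+\pi$. On $[0,s]$, the angle between $h(\sigma)$ and $u$ is at least $\max(\phi-\sigma,\pi-s+\sigma)$. This function has minimum $p=(\phi+\pi-s)/2\in(0,\phi]$. Therefore $\int_0^sh\cdot u\le\sin\phi-2\sin p$. Also $\int_s^Lh\cdot u\le0$ by Lemma 9. This contradicts $z(\phi)\cdot u>\sin\phi$.

Thus $[0,\phi]$ and $[s-\pi,s+\pi]$ do not overlap. Equation (4) and Lemma 9 give $L\ge t-F(\phi)+F(\phi)+2\pi$. ∎

**Lemma 19.** *Let $z=(-X,y)$ with $X\ge2$ and $|y|\le2$. A path to $z$ with $\theta(L-\pi)=0$ has $L\ge\tau(e,z)+2\pi$.*

*Proof:* See Appendix. ∎

**Proof of Theorem 14:** Proposition 17 shows that statement 3 implies statement 1, which clearly implies statement 2.

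Suppose a rule on the external boundary has all lengths below $t+2\pi$. The function $\Theta(z)=\theta_z(L_z-\pi)$ is continuous. At $z(0)=(t,0)$ we have $|\Theta|<\pi$. Otherwise $h(s_0)=-e$ for some $s_0\in[\pi,L-\pi]$, and Lemma 9 gives $L\ge t+2\pi$.

Consequently
$$\Theta(z(\phi))-\min(\phi-\pi,0)$$
is positive at $\phi=0$. By Lemma 18, Lemma 19 and (6), it never vanishes on $[0,\phi_*]$. Hence $\Theta(z(\phi_*))>0$. The mirror argument along the lower half of the boundary gives $\Theta(z(\phi_*))<0$, a contradiction. ∎

## VII. Proof of Theorem 15

Write $\kappa=\kappa(E)$.

### A. The lower bound

If $\kappa=2$, choose $e_0\in E$ and put $Y=\{e_0\}\times S^{n-1}$. If $\kappa=3$, put $Y=S^{n-1}\times S^{n-1}$. Let $p_1,p_2:Y\to S^{n-1}$ be the projections. The next lemma is Farber's zero-divisor argument [10].

**Lemma 20.** *$Y$ cannot be covered by $\kappa-1$ locally closed sets on each of which $p_1$ and $p_2$ are homotopic.*

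*Proof:* We first reduce to open sets. Let $A$ be one of the sets, closed in an open set $O$. The homotopy on $A\times[0,1]$, together with $p_1,p_2$ on $O\times\{0,1\}$, extends by Tietze's theorem to a map $O\times[0,1]\to\mathbb R^n$. This map is nonzero on $U\times[0,1]$ for some open $U\supseteq A$, and can be normalized there.

Let $\omega$ generate $H^{n-1}(S^{n-1};\mathbb Q)$, and put $\bar\omega=p_1^*\omega-p_2^*\omega$. This class vanishes on each of the $\kappa-1$ open sets, so the relative cup product gives $\bar\omega^{\kappa-1}=0$. If $\kappa=2$, however, $\bar\omega=-p_2^*\omega\ne0$. If $\kappa=3$, then $n-1$ is even and $\bar\omega^2=-2\,p_1^*\omega\smile p_2^*\omega\ne0$. ∎

**Proposition 21.** *Let $k=\kappa-j\ge1$ and $D\ge5\pi$. Every $j$-rule planner has excess at least $2\pi k-4/(D-1)$ at some query $(e,Du)$ with $(e,u)\in Y$.*

*Proof:* Identify $(e,u)\in Y$ with the query $(e,Du)$. The rules partition $Y$ into locally closed sets $A_1,\dots,A_j$, and all the paths have $L\ge5\pi$. For $1\le i\le k$, put
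$$A_{li}=\{(e,u)\in A_l:\ h(2\pi i)\ne-u\}.$$
On $A_{li}$, we can deform $e=h(0)$ to $h(2\pi i)$ along the path, and then to $u$ along the shortest spherical arc. Thus $p_1$ and $p_2$ are homotopic on $A_{li}$.

The pair $(\kappa,j)$ is $(2,1)$, $(3,1)$ or $(3,2)$, so there are $jk=\kappa-1$ such sets. By Lemma 20, some query has $h(2\pi i)=-u$ for every $i\le k$. Apply Lemma 9 on $[0,\alpha]$, where $\alpha$ is the angle between $e$ and $u$, and on each interval $[2\pi i-\pi,2\pi i+\pi]$. This gives $L\ge D+F(\alpha)+2\pi k$. Lemma 10 completes the proof. ∎

### B. One circle suffices when a normal is available

Fix $\eta>0$ and define the continuous function
$$a(x,\rho)=\begin{cases}\big(\sqrt{\rho(2-\rho)}-x\big)_+,&\rho\le2,\\[2pt] \big(1-(\rho-2)/\eta\big)_+\,(-x)_+,&\rho\ge2.\end{cases}$$
Then $(x+a,\rho)\in\Omega$. Let $K$ be the $CS$ path serving $(e,z+ae)$. For a unit vector $w\perp e$, put
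$$\Pi_w=B_w(a)*K .$$

**Proposition 22.** *The path $\Pi_w$ serves $(e,z)$, is continuous in $(e,w,z)$, and has excess at most $2\pi+\eta$.*

*Proof:* The displacement is $-ae+(z+ae)=z$. The parameters of $K$ are continuous on $\Omega$. The vector $\nu$ is undefined only when $\rho=0$, where the turning angle vanishes. Hence $K$ is continuous.

It remains to prove
$$a+\ell(x+a,\rho)\le\tau+\eta. \tag{7}$$
This is immediate if $a=0$, and follows from Lemma 13 on $\Sigma$. In the remaining case, $x<0$, $2<\rho<2+\eta$ and $x+a\le0$. By (2),
$$a+\ell(x+a,\rho)\le a+\ell(x+a,2)+\eta=\pi-x+\eta\le\ell(x,\rho)+\eta=\tau+\eta.\qquad∎$$

### C. A second circle suffices to change the normal

For odd $n$ there is no continuous unit normal $w(e)$ on the whole sphere. We must therefore pass from one normal to another. For this we need a racetrack with adjustable displacement.

**Lemma 23.** *For $a\ge0$ and $c\in\mathbb R^n$ with $|c|\le2$, there is a path $G_w(a,c)$, continuous in $(e,w,a,c)$, such that:*

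1. *its initial and final headings are $e$;*
2. *its displacement is $-ae-c$;*
3. *its length is at most $2\pi+a+|c|+\eta$;*
4. *$G_w(a,0)=B_w(a)$.*

*Proof:* See Appendix. ∎

**Proposition 24.** *For unit vectors $w_1,w_2\perp e$, there is a deformation from $\Pi_{w_1}$ to $\Pi_{w_2}$ through paths serving $(e,z)$ with excess at most $4\pi+2\eta$. It is jointly continuous in $(e,w_1,w_2,z)$ and the deformation parameter.*

*Proof:* Let $w,w'$ be unit normals to $e$. Carry $w'$ along $\Pi_w$ by applying, during each turn, the planar rotation that moves the heading. This gives a unit normal $w'(s)$ to $h(s)$, continuous in all the data. It returns to $w'$ at the end of the racetrack. Let $h_f$ and $w'_f$ be the final values. We use three moves.

*Growing a circle.* For $0\le\gamma\le2\pi$, let $C_\gamma$ be the turn through $\gamma$ from $h_f$ toward $w'_f$. Its displacement $c_\gamma$ has norm $2\sin(\gamma/2)$. The path
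$$G_w(a,c_\gamma)*K*C_\gamma$$
serves $(e,z)$. By (7) and Lemma 23, its excess is at most
$$2\pi+2\eta+\gamma+2\sin(\gamma/2)\le4\pi+2\eta .$$
At $\gamma=0$ it is $\Pi_w$. At $\gamma=2\pi$ it is $\Pi_w$ followed by a full circle.

*Sliding a circle.* Insert a full circle at arc length $s$ of $\Pi_w$, turning toward $w'(s)$, and vary $s$. The endpoint and the length stay fixed, and the excess is at most $4\pi+\eta$.

*Transferring the straight segment.* For $0\le\mu\le1$, use
$$B_{w_2}(\mu a)*B_{w_1}((1-\mu)a)*K .$$
Again the endpoint is $z$ and the excess is at most $4\pi+\eta$.

Start with $\Pi_{w_1}$. Grow a circle using $w'=w_2$ and slide it to the beginning, obtaining $B_{w_2}(0)*B_{w_1}(a)*K$. Transfer the straight segment to obtain $B_{w_2}(a)*B_{w_1}(0)*K$. This is $\Pi_{w_2}$ with a circle inserted after its racetrack, for $w'=w_1$. Slide that circle to the end and reverse the growing move. ∎

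**Proof of Theorem 15:** Proposition 21 gives the second assertion. Letting $D\to\infty$ gives the lower bound on $\Delta_j(E)$.

For the upper bounds, note that a continuous unit normal $w(e)$ exists on $E$ whenever $\kappa=2$. For even $n$, use multiplication by $i$ in $\mathbb C^{n/2}$. On a sphere with one point removed, use a normalized coordinate field of stereographic projection. Proposition 22 then gives $\Delta_1(E)\le2\pi$.

If $\kappa=3$, fix a point $P$ of the sphere. Choose normal fields $w_1$ away from $P$ and $w_2$ away from $-P$. Using $\Pi_{w_1}$ for $e\ne P$ and $\Pi_{w_2}$ for $e=P$ gives $\Delta_2(E)\le2\pi$. For a single rule, evaluate the deformation of Proposition 24 at a continuous parameter $\lambda(e)\in[0,1]$ that equals $0$ near $-P$ and $1$ near $P$. This gives $\Delta_1(E)\le4\pi$.

Finally we show that $\kappa$ rules give zero excess. Let $Q_2$ be the set of queries with $(x,\rho)\in\mathcal O$, let $Q_3$ be the set with $\rho=0$ and $x<0$, and let $Q_1$ contain the other queries with $z\neq0$. The shortest paths of Lemma 8 are continuous on $Q_1$ and on $Q_2$. On $Q_3$ they are continuous wherever $\nu=w(e)$ is.

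Since $z\ne0$, neither of $Q_2,Q_3$ meets the closure of the other. Thus $Q_1$ and $Q_2\cup Q_3$ are locally closed, and they carry rules of zero excess when $\kappa=2$. When $\kappa=3$, remove $Q_3\cap\{e=P\}$ from the second set and use it as the third. ∎

## VIII. Proof of Theorem 16

Take $r_p=1$. For $(e,u)\in Y$, start the pursuer at the origin with heading $e$, and the evader at $Du$ with heading $u$. Let $\alpha$ be the angle between $e$ and $u$.

As in [2], the pursuer can drive to the evader's initial state and then follow its track, since $r_p\le r_e$. Using Lemma 10 for the first part gives
$$(v_p-v_e)T^*\le D+F(\alpha)+4/(D-1). \tag{8}$$

Now let the evader run straight at full speed against the given policy. We may assume that capture occurs for every $(e,u)$, as otherwise the claim holds. The pursuer then travels at least $D\ge5\pi$. By Remark 2, its headings $h(s)$ for $s\le4\pi$ are continuous in $(e,u,s)$.

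As in Proposition 21, some $(e,u)$ has $h(2\pi i)=-u$ for all $1\le i\le\kappa-1$. At the corresponding capture time $T$, equation (4) and Lemma 9 give
$$v_pT\ge D+v_eT+F(\alpha)+2\pi(\kappa-1).$$
Comparison with (8) proves the theorem. ∎

## IX. Conclusion

For horizons of at least one turning period, the planar reachable set becomes continuously reachable after exactly one more turning period. In every dimension, each rule by which a planner for all headings falls short of the topological complexity of the sphere costs one turning circle.

Three matters are not settled here. We have not found the exact planar delay for all shorter horizons. For $n\ge3$, we have not shown that the positive infima in Theorem 15 are attained. Theorem 16 is only a lower bound, and its sharpness against a reacting evader is open.

## Appendix

**Proof of Lemma 8:** Along a path to $z$, write the vector from the vehicle to the target as $x(s)h(s)+\rho(s)\nu(s)$, with $\rho\ge0$ and $\nu\perp h$ a unit vector. Put $k=h'\cdot\nu$ where $\rho>0$, and $k=0$ elsewhere. Almost everywhere,
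$$x'=-1+k\rho,\qquad \rho'=-kx,\qquad |k|\le1 .$$
These are the equations for the relative position of a target seen from a planar vehicle with signed curvature $k$. That vehicle therefore reaches the planar target $(x(0),\rho(0))$ with the same length. ∎

**Proof of Lemma 19:** Put $s=L-\pi$, and let $[-m,M]$ be the range of $\theta$ on $[0,s]$. After a reflection, which may change the sign of $y$, assume $M\ge m$. Since $|\theta'|\le1$ and $\theta(0)=\theta(s)=0$, every continuous $g\ge0$ on $[-m,M]$ satisfies
$$\int_0^sg(\theta(\sigma))\,d\sigma\ge2\int_{-m}^Mg . \tag{9}$$
On the last part of the path, $\int_s^L\cos\theta\ge0$. Hence
$$\int_0^s\cos\theta\le-X,\qquad\text{and so}\qquad M>\pi/2. \tag{10}$$

The left $CS$ path to $z$ is a half turn followed by the $CS$ path to the relative point $(X,d)$, where $d=2-y\in[0,4]$. Let the latter have angle $\varepsilon$ and straight length $b$, and put $\phi=\pi+\varepsilon$. Then $\tau\le\phi+b$.

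We have $X\ge d/2$ and $b^2\ge4+d^2-2d\ge\max(3,3d^2/4)$. By (3), $\tan(\varepsilon/2)\le2/(1+\sqrt3)<3/4$. Therefore
$$\cos\varepsilon>7/25,\qquad \varepsilon<\pi/2<b. \tag{11}$$
Applying (3) on the nearer side, where $2-|y|\le2$, also gives
$$\tau\le\pi+X+4/(2+\sqrt3)<\pi+X+28/25. \tag{12}$$

*Case 1: $m\ge\pi/2-\varepsilon$.* We claim that
$$s\ge X+2\pi+2(m+\sin m). \tag{13}$$
If $M\ge\pi$, this follows from (9) and (10) with $g=1+\cos\theta$. If $M<\pi$, put $c=-\cos M\in(0,1)$ and use $g=c+\cos\theta$. Then
$$c\,(s-2M-2m)\ge X+2\sin M+2\sin m .$$
Dividing by $c$ and using $\tan(\pi-M)\ge\pi-M$ gives (13).

Since $m+\sin m$ is nondecreasing in $m$, it is at least $2\cos\varepsilon>14/25$. Thus (12) and (13) give $L>\tau+2\pi$.

*Case 2: $m<\pi/2-\varepsilon$.* Put $u=(\cos\phi,\sin\phi)$ and $f(\theta)=\cos(\theta-\phi)$. Then $z\cdot u=b-\sin\varepsilon$. By Lemma 9, the last part of the path advances along $u$ by at most $\pi-F(\pi-\varepsilon)=\varepsilon+\sin\varepsilon$. Hence
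$$\int_0^sf(\theta)\ge b-\varepsilon-2\sin\varepsilon .$$

Put $\delta=(\phi-M)_+$ and $c=(\cos\delta)_+$. By (10) and (11), $\delta<\pi$. The function $f$ is nonpositive on $[-m,\varepsilon+\pi/2]$ and then increases to $1$ at $\phi$. Thus $f\le c$ on $[-m,M]$.

Apply (9) to $g=c-f$, retaining only the interval $[0,\phi-\delta]$ on the right. Since $\int_0^{\phi-\delta}f=-\sin\delta-\sin\varepsilon$, we obtain
$$c\,(s-2\phi+2\delta)\ge b-\varepsilon+2\sin\delta>0 .$$
Therefore $c=\cos\delta>0$. Dividing by $c$ and using $\tan\delta\ge\delta$ gives $s\ge2\phi+b-\varepsilon=\phi+b+\pi$. Hence $L\ge\tau+2\pi$. ∎

**Proof of Lemma 23:** Choose an even $N\ge4$ with $2/\cos(\pi/N)\le2+\eta$, and put $\phi_i=2\pi i/N$ for $0\le i<N$. Every $\xi\in\mathbb R^2$ has a unique representation
$$\xi=\sum_i b_i(\xi)(\cos\phi_i,\sin\phi_i)$$
with nonnegative coefficients supported on two cyclically adjacent indices. The coefficients are continuous. Their sum is the norm whose unit ball is the inscribed regular $N$-gon, so it is at most $|\xi|/\cos(\pi/N)$.

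For $q\perp e,w$ with $|q|<1$, consider the heading
$$h_q(\phi)=\cos\phi\;e+\sqrt{1-|q|^2}\,\sin\phi\;w+|\sin\phi|\,q,\qquad0\le\phi\le2\pi .$$
It describes two half turns of unit radius, with total displacement $4q$. Insert a straight segment of length $b_i(\xi)$ at each $\phi_i$. Since $N$ is even, $\sum_i b_i|\sin\phi_i|=|\xi_2|$. The displacement becomes
$$\xi_1e+\sqrt{1-|q|^2}\,\xi_2w+(4+|\xi_2|)\,q .$$

Write $c=c_1e+c_2w+c_\perp$ with $c_\perp\perp e,w$. The displacement equals $-ae-c$ when
$$\xi_1=-a-c_1,\qquad q=-\frac{c_\perp}{4+|\xi_2|},\qquad \xi_2\sqrt{1-\frac{|c_\perp|^2}{(4+|\xi_2|)^2}}=-c_2 .$$
The left side of the last equation is jointly continuous, and is odd, strictly increasing and unbounded in $\xi_2$. The equation therefore has a unique solution, continuous in the data. This defines $G_w(a,c)$.

Further, $\xi_2^2=c_2^2+\xi_2^2|q|^2\le c_2^2+|c_\perp|^2$. Thus $\xi=(-a,0)+\xi'$ with $|\xi'|\le|c|$. As $(-1,0)$ is a vertex of the polygon, the inserted length is at most $a+|c|/\cos(\pi/N)\le a+|c|+\eta$. If $c=0$, then $q=0$ and $\xi=(-a,0)$, so the path is $B_w(a)$. ∎
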